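# Hashing Can Be Harder than Kernel Evaluation: Superpolynomial Query Bounds for Histogram Kernels on Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hash-based kernel machines replace pairwise kernel evaluations by codes computed from one sample at a time. We prove that this replacement can have a superpolynomial price, even for the Hellinger, χ² and intersection kernels. Our samples are distributions on binary strings of length $T$, accessed as black boxes through next-token probability queries. Each of the three kernels can be estimated to constant additive accuracy with $O(T)$ queries. In contrast, every hash family that separates nearly identical from nearly disjoint samples with a constant gap in collision probability needs $\exp(\Omega(\log^{3/2}T))$ queries in the worst case. A matching construction shows that the exponent $3/2$ is exact. Longer codes do not remove the obstacle: codes of unlimited length, compared by an arbitrary decoder, need $\exp(\Omega((\log T/\log\log T)^{3/2}))$ queries for the same task. The bounds use no complexity assumption. They apply to all encoders chosen independently of the pair being compared, including random features and landmark methods.

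## 1. Introduction

A kernel machine scales well once its kernel has been linearized. Hash-SVM, due to Mu, Hua, Fan and Chang [1], linearizes with hash bits and aims to do so for arbitrary kernels. Its authors identify similarity-preserving hashing for general kernels as an open problem. They observe that the number of bits need not depend on the dimension of the feature space. Their hash functions are built from landmarks, however, and are accurate only when the landmarks nearly span the data.

The remaining difficulty is computational. Accurate hash bits always exist, since one can take a random hyperplane in the feature space [2]. The question is whether a kernel that is cheap to evaluate has hash bits that are cheap to compute.

We study this question for histogram kernels. They include the χ² kernel used in [1] and the intersection kernel, which determines the Jaccard index behind minHash. We let the histogram have $2^T$ bins and be specified by an autoregressive model. Any bin can be read, and a random bin can be drawn, with $T$ queries. The kernels are therefore easy to estimate, and their feature maps are known in closed form. Our contributions are as follows.

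**The Cost of One Hash Bit:** Locality-sensitive hashing with constant parameters requires $\exp(\Omega(\log^{3/2}T))$ queries (Theorem 4.1). This is our main result. We include a construction with $\exp(O(\log^{3/2}T))$ queries to show that it is tight (Theorem 3.1).

**A Barrier for Arbitrary Codes:** Nearly the same lower bound holds whenever the two samples are encoded separately, whatever the code length and the decoder (Theorem 4.2). In particular, no feature map with polynomial query cost approximates these kernels on all pairs.

Section 2 reviews earlier work. Section 3 gives the model and the hashing algorithm. Section 4 derives the lower bounds from one analytic inequality, which is proved in the supplemental material below. Section 5 discusses limitations.

## 2. Related Work

Two lines of research are relevant.

**Kernel Linearization:** Random features [3], explicit maps for additive kernels [4], and sketches and hashes for information distances [5, 6] are efficient when the input vector is written out. Kernels between generative models were studied in [7], and total variation estimation for autoregressive models in [8].

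The closest negative result is that of Balcan, Blum and Vempala [9]. They rule out a general feature construction for an unknown black-box kernel when the data distribution is unavailable. In our setting the kernel is fixed and known, and the encoder can inspect any bin of its input. We know of no earlier superpolynomial lower bound in this setting.

**Coordinated Sampling and Multiscale Bounds:** Weighted minHash couples samples from two distributions without communication [10, 11]. Daliri, Musco and Suresh [11] apply such couplings to language models one token at a time. Bun et al. [12] give cryptographic hardness of correlated sampling for distributions described by sampling circuits, where probabilities are not available.

Several of our tools have precedents.

- The sine profile in Section 3 comes from spherical cubes [13].
- The recursion in Section 3 resembles the binary tree mechanism for private counting [14].
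- Bairaktari, Dahl and Larsen [15] proved an $\Omega(\log^{3/2}n)$ error bound for private counting by accumulating the range of a sequence along a tree. Inequality (8) below is a variant of their recursion.
- The weighted random path in Lemma A.2 is a spine measure in the sense of [16].

Our lower bounds extract a bounded sequence from an arbitrary query algorithm, and then compound the resulting instability across scales.

## 3. The Proposed Algorithm

**Notations:** A *model* is a distribution $p$ on $\{0,1\}^T$, with $T\ge3$. A query is a string $u$ of length less than $T$. It returns the next-token distribution $p(\cdot\mid u)$, or $\bot$ if $u$ has probability zero. Queries may be adaptive, and other computation is free. All algorithms are measurable, and logarithms are natural. The kernels are

$$
\kappa_H=\sum_x\sqrt{p(x)p'(x)},\qquad
\kappa_\chi=\sum_x\frac{2p(x)p'(x)}{p(x)+p'(x)},\qquad
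\kappa_\cap=\sum_x\min\{p(x),p'(x)\}.
$$

Comparison of means and Cauchy–Schwarz give

$$
\kappa_\cap\le\kappa_\chi\le\kappa_H\le\sqrt{2\kappa_\cap},\qquad 1-\kappa_\cap\le\sqrt{2(1-\kappa_H)}. \tag{1}
$$

Each kernel is the mean of a $[0,1]$-valued function of $(p(x),p'(x))$ under $x\sim(p+p')/2$. Hence $O(T/\epsilon^2)$ queries estimate it within $\epsilon$ with probability $2/3$.

### 3.1. Hash Functions and Codes

Fix one of the three kernels $\kappa$, and let $0<\eta\le1/4$ and $0<\alpha\le1$.

A *coding scheme* has two encoders and a decoder, which share randomness independent of the inputs. One encoder queries $p$ and the other queries $p'$. The decoder sees their outputs and accepts or rejects. The scheme is *$(\eta,\alpha)$-sensitive* if, for some $c_0$, its acceptance probability is

- at least $c_0+\alpha$ whenever $\kappa(p,p')\ge1-\eta$, and
- at most $c_0$ whenever $\kappa(p,p')\le\eta$.

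A *hash family* is the special case in which both encoders compute the same random function $h$, with countable range, and the decoder tests equality. The *cost* is the maximum number of queries made by an encoder.

### 3.2. Hashing by Recursive Thinning

We represent a model by a short random list of *atoms*. Each atom has a name, a string and a weight. For $R\ge2$, define the probability density

$$
f(y)=\frac{2}{Ry}\sin^2\frac{\pi\log y}{R}\quad(1\le y\le e^R),\qquad f(y)=0\text{ elsewhere}.
$$

To *thin* an atom of weight $w$, draw a unit-rate Poisson process on $(0,\infty)$. Each point $y$ creates an atom with the same string and weight $f(y/w)$. Its name is the old name followed by $y$. Atoms of weight zero are dropped.

Randomness is indexed by the position in the recursion and by the atom names involved. It is independent across indices and shared across inputs. Pad $T$ to a power of two, $T=2^L$.

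> **Algorithm 1.** List$(u,j)$, representing the next $2^j$ tokens after $u$.
>
> 1. If $j=0$, query $u$ and return the tokens, weighted by their probabilities.
> 2. Compute List$(u,j-1)$.
> 3. For each resulting atom, with string $v$, compute List$(uv,j-1)$.
> 4. Join each atom to its continuations, concatenating names and strings and multiplying weights.
> 5. Thin all joined atoms and return the result.

**Theorem 3.1.** *For $0<\epsilon<1/2$ there is a binary hash family of cost $\exp(O(\log^{3/2}T/\sqrt\epsilon))$ such that, for all $p,p'$,*

$$
\Big|\Pr[h(p)=h(p')]-\Big(1-\frac{\arccos\kappa_H(p,p')}{\pi}\Big)\Big|\le\epsilon .
$$

*Proof.* Thinning an atom of weight $w$ produces at most $we^R$ atoms on average. Each has weight at most 1, and their total weight has mean $w$ and variance at most $w$. Induction gives three facts about List$(u,j)$:

- The expected weight on each string equals its conditional probability.
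- The expected number of queries is at most $(1+e^R)^j$.
- The variance of the total weight is at most $V_j=2V_{j-1}+1=2^j-1$.

Suppose an atom has weights $w,w'>0$ in two runs. Put $\Delta=\log(w/w')$ and $g(t)=\sqrt{2/R}\sin(\pi t/R)\mathbf 1_{[0,R]}(t)$. After thinning, the expected inner product of the square-root weights is

$$
\sqrt{ww'}\int g(t)g(t+\Delta)\,dt\ \ge\ \sqrt{ww'}\Big(1-\frac{\pi^2\Delta^2}{2R^2}\Big).
$$

We have $\sqrt{ww'}\Delta^2\le4(\sqrt w-\sqrt{w'})^2$. So thinning multiplies the expected squared distance between square-root weight vectors by at most $\nu=1+4\pi^2/R^2$. This also holds when one weight is zero.

Let $\tilde\kappa$ be the expected inner product of these vectors at level $j$. We claim that

$$
0\le\kappa_H-\tilde\kappa\le(\nu^j-1)(1-\kappa_H). \tag{2}
$$

The left inequality holds string by string, by Cauchy–Schwarz. For the right one, let $c_v$ and $\tilde c_v\le c_v$ be the true and expected contributions of a first-half string $v$. Let $\kappa_v$ and $\tilde\kappa_v$ be the corresponding values for its continuations. By induction, the deficit after step 4 is

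$$
\sum_v(c_v-\tilde c_v)\tilde\kappa_v+\sum_vc_v(\kappa_v-\tilde\kappa_v)
\le(\nu^{j-1}-1)\Big(1-\sum_vc_v\kappa_v\Big).
$$

Here $\sum_vc_v\kappa_v=\kappa_H$. Step 5 multiplies $1-\tilde\kappa$ by at most $\nu$, which proves (2).

Take $R=C\sqrt{L/\epsilon}$ and concatenate $T\epsilon^{-O(1)}$ independent square-root weight vectors. By (2) and Chebyshev's inequality, the angle between the results for $p$ and $p'$ is within $O(\epsilon)$ of $\arccos\kappa_H$ with probability $1-\epsilon$. Apply a shared random hyperplane [2]. Abort a run, with a fixed output, if it exceeds $1/\epsilon$ times the bound on its expected cost. Rescaling $\epsilon$ finishes the proof. □

By (1), the choice $\epsilon=1/300$ gives a $(1/4,1/100)$-sensitive family for all three kernels.

## 4. Algorithm Analysis

We now show that the cost of Algorithm 1 is necessary. Below, $c>0$ is an absolute constant, and $\kappa$ is any of the three kernels.

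**Theorem 4.1.** *Every $(\eta,\alpha)$-sensitive hash family of cost $B$ satisfies*

$$
\log\frac{BT}{\alpha}\ \ge\ c\left(\frac{\log T}{\log(2/(\alpha\eta))}\right)^{3/2}.
$$

**Theorem 4.2.** *Every $(\eta,\alpha)$-sensitive coding scheme of cost $B$ satisfies*

$$
\log\frac{BT}{\alpha}\ \ge\ c\left(\frac{\log T}{\log((\log T)/(\alpha\eta))}\right)^{3/2}.
$$

These theorems have three consequences.

1. For fixed $\eta\le1/4$ and $\alpha\le1/100$, the optimal cost of hashing is $\exp(\Theta(\log^{3/2}T))$.
2. A random feature map whose inner products estimate $\kappa$ within $1/5$, with probability $2/3$ for every pair, has cost $\exp(\log^{3/2-o(1)}T)$ or more. Its dimension and norm are irrelevant.
3. Polynomial cost and constant $\alpha$ force $\eta\le\exp(-\Omega(\log^{1/3}T))$.

By (1), it suffices to prove both theorems for $\kappa_H$, after replacing $\eta$ by $\eta^2/2$.

**The Hard Models:** Let $n<T$, and consider the binary tree of depth $n$. Write $v\sqsupseteq u$ if $v$ equals or extends $u$. Every internal node $u$ carries a uniform variable $\theta_u$ on the circle $\mathbb R/4\mathbb Z$. Every leaf $x$ carries a uniform label $z_x\in\{\pm1\}$. All these variables are independent, and we write $\omega=(\Theta,Z)$ for the collection.

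Let $\varphi(a)$ equal $1$ on $[0,\frac12]$, equal $\cos(\frac\pi2(a-\frac12))$ on $[\frac12,\frac32]$, and equal $0$ afterwards. The first $n$ tokens of the model $p_\omega$ follow

$$
p_\omega(\sigma\mid u)=\varphi(\operatorname{dist}(\theta_u,2\sigma))^2,\qquad\sigma\in\{0,1\}.
$$

The two probabilities sum to one. After reaching a leaf $x$, the model emits a bit encoding $z_x$, followed by zeros.

The *path coordinates* of a node $u$ are $\theta_{u_1\dots u_{i-1}}$ for $1\le i\le|u|$. Its *offsets* are $\operatorname{dist}(\theta_{u_1\dots u_{i-1}},2u_i)$. A node of positive probability has all offsets below $3/2$.

**Thin Weightings:** Let $\mathbb E_u$ average over the variables at the nodes $v\sqsupseteq u$. Call a function or event *$u$-external* if it does not depend on those variables.

A *weighting of depth $t$* is a family $(\mu_x)_{|x|=t}$ of bounded nonnegative functions of $\omega$, where $\mu_x$ is $x$-external. Its marginals and its mass are

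$$
m_u=\mathbb E_u\sum_{x\sqsupseteq u}\mu_x,\qquad A=m_\emptyset .
$$

It is *$(W,\rho)$-thin* if $A>0$ and there are $u$-external events $K_u$, for $|u|\le t$, and numbers $N,H$ such that:

1. $K_v\subseteq K_u$ whenever $v\sqsupseteq u$, and $\mu_x$ vanishes outside $K_x$.
2. On $K_u$, all offsets of $u$ are at most $\rho$.
3. $\sum_{|u|=i}\Pr(K_u)\le N$ for every $i\le t$, all $m_u\le H$, and $NH\le WA$.

If each $\sqrt{\mu_x}$ is uniformly Lipschitz in the last $\ell$ path coordinates of $x$, define the *energy*

$$
\mathcal E_\ell(\mu)=\frac1A\sum_x\mathbb E\,|\nabla\sqrt{\mu_x}|^2,
$$

where the gradient is taken in those coordinates.

The offset constraint alone forces energy of order $n$ on a path of length $n$. The following inequality says that thinness forces much more.

**Proposition 4.3.** *Let $k$ be an integer exceeding an absolute constant, and let $n=8^{ks}$ for an integer $s\ge1$. Suppose $W\ge1$ and $\log(Wn^3)\le10^{-6}k^{3/2}$. Then every $(W,7/4)$-thin weighting of depth $n$ for which $\mathcal E_n$ is defined satisfies $\mathcal E_n\ge2^{s-2}n$.*

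**From Encoders to Weightings:** We now prove both theorems from the proposition.

For a hash family, compose $h$ with a random map to $\{\pm1\}$, which halves $\alpha$. For a coding scheme, let one algorithm run both encoders on its input, which doubles $B$. These changes affect only $c$. Set

$$
W=\frac{32B^3}{\alpha^2},\qquad k=\Big\lceil C\log^{2/3}\frac{BT}\alpha\Big\rceil,\qquad s=\Big\lfloor\frac{\log_8(T-1)}k\Big\rfloor,\qquad n=8^{ks}.
$$

Choose the constant $C$ so that the conditions on $k$ in Proposition 4.3 hold. If $s=0$, both theorems are immediate, so assume $s\ge1$.

*Step 1: near and far pairs.* Put $\beta=\alpha\eta/16$ and $\delta^2=\beta/n$. A noisy copy of $\omega$ adds independent $N(0,\delta^2)$ noise to every $\theta_u$ and flips every label with probability $\beta$. Let $\mathcal N$ be the corresponding averaging operator.

Take two conditionally independent noisy copies $\omega',\omega''$. The *near pair* is $(p_{\omega'},p_{\omega''})$. The *far pair* is obtained from it by negating all labels of $\omega''$.

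As $\theta_u$ varies, the unit vector $\sqrt{p_\omega(\cdot\mid u)}$ moves at speed at most $\pi/2$. The expected one-token Hellinger kernel between the copies is thus at least $1-\pi^2\delta^2/4$. Independence across nodes gives

$$
\mathbb E\,\kappa_H(\text{near})\ge1-5\beta,\qquad \mathbb E\,\kappa_H(\text{far})\le2\beta .
$$

By Markov's inequality, the acceptance probabilities of the two random pairs differ by at least $\alpha-7\beta/\eta\ge\alpha/2$. Fix the shared randomness so that this remains true.

Let $e_u(\omega)$ indicate that $u$ has positive probability and that the algorithm queries some string $v\sqsupseteq u$. Until the first such query, no answer depends on the subtree of $u$. Hence $e_u$ is $u$-external. These indicators decrease along paths, and $\sum_{|u|=i}e_u\le B$. The functions $r_u=\mathcal Ne_u$ inherit all three properties.

*Step 2: weights on the leaves.* We find $x$-external functions $f_x$ with

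$$
|f_x|\le r_x,\qquad \sum_x\mathbb Ef_x^2\ge\alpha/2. \tag{3}
$$

For a hash, let $f_x=\partial_x\mathcal Nh$, where $\partial_x$ is half the difference between the values at $z_x=1$ and $z_x=-1$. The first part of (3) follows from $|\partial_xh|\le e_x$. Expand $\mathcal Nh=\sum_Sg_S(\Theta)\prod_{x\in S}z_x$. The gap in collision probability equals

$$
\sum_{|S|\text{ odd}}\mathbb Eg_S^2\ \le\ \sum_S|S|\,\mathbb Eg_S^2=\sum_x\mathbb Ef_x^2 .
$$

For a general code, let $f_x=r_x$. Condition on $\Theta'$, $\Theta''$, the coordinatewise product $Z'Z''$, and the run on $\omega'$. The labels $Z'$ outside $S=\{x:e_x(\omega')=1\}$ remain uniform. Negating them couples the near and far experiments so that the second model's labels agree outside $S$. The second run is then identical in both experiments unless $e_x(\omega'')=1$ for some $x\in S$. Therefore

$$
\alpha/2\le\sum_x\mathbb E[e_x(\omega')e_x(\omega'')]=\sum_x\mathbb Er_x^2 .
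$$

*Step 3: thinness.* Put $\tau=\alpha/(8B)$, and define

$$
\mu_x=(|f_x|-\tau)_+^2,\qquad K_u=\{r_u\ge\tau\}.
$$

Thresholding removes mass at most $2\tau B=\alpha/4$. So $A\ge\frac12\sum_x\mathbb Ef_x^2\ge\alpha/4$. We may take $N=B/\tau$ and $H=B$.

By the Gaussian tail bound, the offsets on $K_u$ are at most $\frac32+\delta\sqrt{2\log(2/\tau)}$. This is below $7/4$, since $\delta^2\le8^{-k}$ and $\log(2/\tau)\le k^{3/2}$. Hence $\mu$ is $(W,7/4)$-thin.

*Step 4: energy.* For Gaussian smoothing $\mathcal G$ of variance $\delta^2$, Bessel's inequality gives

$$
|\nabla\mathcal Gg|^2\le\delta^{-2}\mathcal G(g^2). \tag{4}
$$

For a hash, apply (4) after the label noise. This gives

$$
\sum_x\mathbb E|\nabla f_x|^2\le\delta^{-2}\max_{j\ge0}j(1-2\beta)^{2j}\le\frac1{\beta\delta^2}.
$$

Thus $\mathcal E_n\le Fn$ with $F=4/(\alpha\beta^2)$.

For a general code, recall that a standard normal variable conditioned on an event of probability $r$ has mean at most $\sqrt{2\log(1/r)}$. Hence $|\nabla r_x|\le\delta^{-1}r_x\sqrt{2\log(1/r_x)}$. Only the region $r_x\ge\tau$ contributes, so $\mathcal E_n\le Fn$ with $F=4\log(1/\tau)/\beta$.

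In both cases Proposition 4.3 yields $2^{s-2}\le F$. Therefore

$$
\log_8(T-1)\le k(s+1)=O\Big(\log^{2/3}\frac{BT}\alpha\cdot\log F\Big).
$$

The first value of $F$ gives Theorem 4.1. For Theorem 4.2 we may assume $\log(BT/\alpha)\le\log^{3/2}T$. The second value then satisfies $\log F=O(\log((\log T)/(\alpha\eta)))$. □

## 5. Limitations and Future Work

For three standard kernels on black-box sequence models, evaluation takes linearly many queries, while hashing takes $\exp(\Theta(\log^{3/2}T))$. The result has the following limitations.

1. It is a worst-case asymptotic statement with poor constants, and we report no experiments. Structured models, or access to model parameters, may allow faster hashing.
2. The encoders must be chosen independently of the pair being compared. The theorems do not cover a code fitted to those same samples, and they do not bound the cost of SVM training by other means.
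3. For arbitrary codes, the upper and lower exponents differ by a factor $(\log\log T)^{3/2}$. We have also not determined the optimal dependence on $\eta$.

## Supplemental Material: Proof of Proposition 4.3

Write $\mathcal D(\ell,\lambda;W,\rho)$ for the following assertion: every $(W,\rho)$-thin weighting of depth at least $\ell$ has $\mathcal E_\ell\ge\lambda$, whenever this energy is defined.

Define the *overlap* of a weighting by

$$
O_{\ell,\delta}(\mu)=\frac1A\sum_x\mathbb E\min\{\mu_x(\omega),\mu_x(\omega+\xi)\},
$$

where $\xi\sim N(0,\delta^2I_\ell)$ acts on the last $\ell$ path coordinates of $x$.

The proof alternates two steps. An energy bound implies small overlap at the same length. Small overlap then implies a stronger energy bound at a greater length.

**Lemma A.1.** *Let $\delta=50/\sqrt\lambda$. If $\mathcal D(\ell,\lambda;128W,\rho+4\delta)$ holds, then every $(W,\rho)$-thin weighting of depth $t\ge\ell$ has $O_{\ell,\delta}<1/2$.*

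*Proof.* Suppose the overlap is at least $1/2$. Let $\mathcal G_u$ be Gaussian smoothing, of variance $\delta^2$, in the path coordinates of $u$ whose positions exceed $t-\ell$. Put

$$
r_u=\mathcal G_u\mathbf 1_{K_u},\qquad f_x=\mathcal G_x\sqrt{\mu_x}.
$$

Then $\sum_x\mathbb E[\sqrt{\mu_x}f_x]\ge A/2$, so $\sum_x\mathbb Ef_x^2\ge A/4$. Cauchy–Schwarz also gives $f_x^2\le r_x\mathcal G_x\mu_x$.

Let $\chi(r)=\min\{1,(16r-1)_+\}$, and define $\mu'_x=\chi(r_x)^2f_x^2$. The cutoff acts only where $r_x<1/8$, so $\mu'$ has mass at least $A/8$. Its marginals are at most $\mathcal G_um_u\le H$.

The events $K'_u=\{r_u\ge1/16\}$ are $u$-external. They are nested, because $r_v\le\mathcal G_v\mathbf 1_{K_u}=r_u$ for $v\sqsupseteq u$. Their probabilities sum to at most $16N$ on each level. By Chebyshev's inequality, the offsets on $K'_u$ are at most $\rho+4\delta$. Thus $\mu'$ is $(128W,\rho+4\delta)$-thin.

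By (4), $|\nabla\sqrt{\mu'_x}|\le17\delta^{-1}\sqrt{\mathcal G_x\mu_x}$. Hence $\mathcal E_\ell(\mu')\le8\cdot17^2/\delta^2<\lambda$, a contradiction. □

**Lemma A.2.** *Let $Q=8^k$, with $k$ exceeding an absolute constant, and suppose*

$$
M:=\log(1+16QW)\le10^{-6}k^{3/2}.
$$

*If every $(Q^2W,\rho)$-thin weighting of depth at least $\ell$ has $O_{\ell,\delta}<1/2$, then $\mathcal D(Q\ell,5000Q/\delta^2;W,\rho)$ holds.*

*Proof.* Suppose that $\mu$ is $(W,\rho)$-thin of depth $t\ge Q\ell$, and that $\mathcal E_{Q\ell}(\mu)<5000Q/\delta^2$. Split the last $Q\ell$ positions into blocks $(t_{j-1},t_j]$ of length $\ell$, for $1\le j\le Q$. Let $\nabla_j$ be the gradient in the path coordinates of block $j$.

Draw $(x,\omega)$ with density $\mu_x(\omega)/A$. Write $\mathbf P$, $\mathbf E$ and $\|\cdot\|_2$ for this law. Let $u_i$ be the prefix of $x$ of length $t_i$. Let $\mathcal F_i$ be generated by $u_i$ and the variables outside its subtree. These $\sigma$-fields increase, and

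$$
\mathbf E[G\mid\mathcal F_i]=\frac1{m_{u}}\,\mathbb E_{u}\sum_{x\sqsupseteq u}\mu_xG\qquad\text{on }\{u_i=u\}. \tag{5}
$$

All functions differentiated below are Lipschitz in the relevant coordinates, and derivatives are understood almost everywhere.

*Step 1: a vector field on each block.* Fix a node $v$ of depth $t_j$. Let $y$ denote its path coordinates in block $j$, and freeze all other variables. With $\xi\sim N(0,\delta^2I_\ell)$, put

$$
\sigma(y,y')=\operatorname{sign}(m_v(y)-m_v(y')),\qquad d(y)=\mathbb E_\xi\,\sigma(y,y+\xi),
$$

$$
b(y)=\frac12\,\mathbb E_\xi\int_0^1\xi\,\sigma(y-a\xi,\;y+(1-a)\xi)\,da .
$$

Then $|d|\le1$. Testing against unit vectors gives $|b|\le\delta/2$. For Lipschitz $\psi$ on the torus, translation invariance and the antisymmetry of $\sigma$ give

$$
\int b\cdot\nabla\psi=\frac12\,\mathbb E_\xi\int\sigma(y,y+\xi)\big(\psi(y+\xi)-\psi(y)\big)\,dy=-\int d\,\psi. \tag{6}
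$$

In particular,

$$
\int d\,m_v=\int m_v-\mathbb E_\xi\int\min\{m_v(y),m_v(y+\xi)\}\,dy .
$$

Now take $v=u_j$, and set $\gamma_j=\mathbf E[d\mid\mathcal F_{j-1}]\in[0,1]$. We claim that $\mathbf P(\gamma_j<1/2)<Q^{-2}$.

Otherwise, the family $m_v\mathbf 1[\gamma_j<1/2]$ is a weighting of depth $t_j$ and mass at least $A/Q^2$. It is $(Q^2W,\rho)$-thin, with the same events $K_u$. The indicator does not depend on the path coordinates of block $j$. So the last display shows that its overlap exceeds $1/2$, contrary to the hypothesis.

Let $b_j$ and $d_j$ be $b$ and $d$ divided by $\max\{\gamma_j,1/2\}$. They are $\mathcal F_j$-measurable and still satisfy (6). Moreover,

$$
|b_j|\le\delta,\qquad |d_j|\le2,\qquad \mathbf E[d_j\mid\mathcal F_{j-1}]=1-\varepsilon_j,
$$

where $\varepsilon_j\ge0$ and $\mathbf E\varepsilon_j\le Q^{-2}$.

*Step 2: Haar combinations.* Divide $\{1,\dots,Q\}$ recursively into eight equal intervals. For each resulting interval $I$ with $|I|\ge8$, denote its children by $I_1,\dots,I_8$. Let $h_I$ be $+1$ on the first half of $I$, $-1$ on the second half, and zero elsewhere. Define

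$$
X_j=b_j\cdot\nabla_j\log\mu_x,\qquad D_I=\sum_jh_I(j)\,b_j\cdot\nabla_j,\qquad S_I=\sum_jh_I(j)X_j .
$$

The vectors $h_I$ are orthogonal. Bessel's inequality therefore gives

$$
\sum_I\frac{\|S_I\|_2^2}{|I|}\le\sum_j\mathbf EX_j^2\le4\delta^2\mathcal E_{Q\ell}(\mu)<20000\,Q. \tag{7}
$$

*Step 3: a bounded sequence.* Put $\tau=A/(16QN)$ and $Y_i=\log(m_{u_i}+\tau)$ for $1\le i\le Q$. All $Y_i$ lie in an interval of length $\log(1+H/\tau)\le M$.

Let $\mathcal B$ be the event that $m_{u_i}<2\tau$ for some such $i$. Since $m_u$ vanishes outside $K_u$,

$$
\mathbf P(\mathcal B)\le Q\cdot2\tau N/A=1/8 .
$$

Let $\operatorname{osc}(I)$ and $\operatorname{mid}(I)$ be the difference and the average of $\max_IY$ and $\min_IY$. Put $\Phi_I=\operatorname{mid}(I_1)-\operatorname{mid}(I_4)$. Then

$$
\operatorname{osc}(I)\ge\tfrac12\big(\operatorname{osc}(I_1)+\operatorname{osc}(I_4)\big)+|\Phi_I| .
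$$

Also $\operatorname{osc}(I)\ge\operatorname{osc}(I_a)$ for each of the other six children. Averaging these inequalities gives

$$
\operatorname{osc}(I)\ge\frac18\sum_{a=1}^8\operatorname{osc}(I_a)+\frac14|\Phi_I|. \tag{8}
$$

Iteration yields $\sum_I(|I|/Q)|\Phi_I|\le4M$.

Choose one of the top $\lceil k/2\rceil$ levels uniformly, and then an interval uniformly in that level. The average of $\mathbf E|\Phi_I|$ is at most $8M/k$. By (7), the average of $\|S_I\|_2^2/|I|^2$ is at most $40000/k$. By Markov's inequality, some interval satisfies

$$
|I|\ge\sqrt Q,\qquad \mathbf E|\Phi_I|\le\frac{32M}k,\qquad \|S_I\|_2\le\frac{400|I|}{\sqrt k}. \tag{9}
$$

Fix this $I$ and put $\Gamma=128M/k$. Then $\mathbf P(|\Phi_I|<\Gamma)\ge3/4$.

*Step 4: the derivative of the sequence.* By (5) and (6),

$$
\mathbf E[X_j\mid\mathcal F_i]=
\begin{cases}
b_j\cdot\nabla_j\log m_{u_i},& j\le i,\\
-1+\mathbf E[\varepsilon_j\mid\mathcal F_i],& j>i.
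\end{cases}
$$

For $j>i$ we have $\nabla_jm_{u_i}=0$, because $m_{u_i}$ is $u_i$-external.

Let $\Lambda(i)=\sum_{j\le i}h_I(j)$. Multiply the last display by $h_I(j)$ and sum over $j$. Since $\sum_jh_I(j)=0$, we obtain

$$
D_I\log m_{u_i}=R_i-\Lambda(i),\qquad
R_i=\mathbf E[S_I\mid\mathcal F_i]-\sum_{j>i}h_I(j)\,\mathbf E[\varepsilon_j\mid\mathcal F_i].
$$

Put $R^*=\max_{1\le i\le Q}|R_i|$. Doob's inequality and $\mathbf E\varepsilon_j\le Q^{-2}$ give $\mathbf ER^*\le2\|S_I\|_2+1$.

We now have

$$
D_IY_i=\frac{m_{u_i}}{m_{u_i}+\tau}\,\big(R_i-\Lambda(i)\big).
$$

The prefactor lies in $[0,1]$, and it is at least $2/3$ outside $\mathcal B$. On $I_1$ we have $0\le\Lambda\le|I|/8$, and on $I_4$ we have $\Lambda\ge3|I|/8$. Almost everywhere, the gradient of a maximum or minimum is the gradient of one of its arguments. Hence

$$
D_I\Phi_I\ge\frac{|I|}8-\frac{|I|}4\mathbf 1_{\mathcal B}-2R^* .
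$$

Let $\Psi$ be $\Phi_I$ clipped to $[-\Gamma,\Gamma]$. Then $D_I\Psi=\mathbf 1[|\Phi_I|<\Gamma]\,D_I\Phi_I$ almost everywhere, so

$$
\mathbf E\,D_I\Psi\ge\frac{|I|}{16}-4\|S_I\|_2-2. \tag{10}
$$

*Step 5: integration by parts.* Apply (6) to $\psi=\mu_x\Psi$ in each block. This gives

$$
\mathbf E\,D_I\Psi=-\mathbf E\Big[\Psi\Big(S_I+\sum_jh_I(j)d_j\Big)\Big].
$$

The variables $d_j-1+\varepsilon_j$ are martingale differences of variance at most 4. Using $\sum_jh_I(j)=0$ again,

$$
\mathbf E\Big|\sum_jh_I(j)d_j\Big|\le2\sqrt{|I|}+Q^{-1}\le3\sqrt{|I|}.
$$

Thus $\mathbf E\,D_I\Psi\le\Gamma(\|S_I\|_2+3\sqrt{|I|})$. Together with (9) and (10), this yields

$$
\frac1{16}\le\frac{400(\Gamma+4)}{\sqrt k}+\frac{3\Gamma+2}{Q^{1/4}} .
$$

Since $\Gamma\le128\cdot10^{-6}\sqrt k$, the right side is at most $0.0512+o(1)$ as $k\to\infty$. This is a contradiction for large $k$. □

*Proof of Proposition 4.3.* Let $Q=8^k$. For $1\le q\le s$, put

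$$
\lambda_q=2^{q-2}Q^q,\qquad \delta_q=\frac{50}{\sqrt{\lambda_q}},\qquad W_q=W(128Q^2)^{s-q},\qquad \rho_q=\frac74+4\sum_{q\le q'<s}\delta_{q'} .
$$

For large $k$, we have $\rho_q<2$ and $1+16QW_q\le Wn^3$ for every $q$. We prove $\mathcal D(Q^q,\lambda_q;W_q,\rho_q)$ by induction.

For $q=1$, view $\sqrt{\mu_x}$ as a function of any one path coordinate. It lives on a circle of length 4 and vanishes at offset 2. Wirtinger's inequality gives energy at least $(\pi/4)^2>1/2$ per coordinate. Summing over $Q$ coordinates gives $\lambda_1=Q/2$.

Suppose the assertion holds for some $q<s$. By Lemma A.1, every $(Q^2W_{q+1},\rho_{q+1})$-thin weighting of depth at least $Q^q$ has $O_{Q^q,\delta_q}<1/2$. Lemma A.2 then gives the assertion for $q+1$, because

$$
5000Q/\delta_q^2=2Q\lambda_q=\lambda_{q+1}.
$$

The case $q=s$ is the proposition. □
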